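\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\def\reals{\mathbb{R}}
\def\integers{\mathbb{Z}}
\def\K{\mathbb{K}}
\def\argmin{\mathop{\rm argmin}\limits}
\def\minimize{\mathop{\rm minimize}\limits}
\def\st{\mathop{\rm subject\ to}}
\def\ovr{\mathop{\rm over}\ }
\def\co{\mathop{\rm co}\nolimits}
\def\B{{\cal B}}
\def\C{{\cal C}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\LL{{\cal L}}
\def\N{{\cal N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Dynamic programming and attainment in mixed-integer stochastic control without the linearity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
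\maketitle

\begin{abstract}
This paper establishes the existence of optimal controls and of lower semicontinuous cost-to-go functions for stochastic control problems in the decision-hazard-decision form. The existence theorem of Pennanen and Perkki\"o assumes that the problem is convex and that its adapted directions of recession form a linear space. We replace both assumptions by a weaker retractiveness condition while keeping the dimension of the Bellman equations. The condition allows for unbounded integer controls. For systems with fixed rational matrices and bounded noise, it holds for a large class of nonconvex costs without any assumption on the directions of recession. For separable convex costs, lower semicontinuous cost-to-go functions exist under arbitrary noise, and solvability is unaffected by integrality constraints and by bounded changes of the noise. We also extend Meyer's attainment theorem for mixed-integer linear programs to multistage problems on arbitrary filtered probability spaces. The main tool is a nonanticipative rounding map that does not depend on the probability space.
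\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control, dynamic programming, integer programming
\newline\newline
\noindent\textbf{AMS subject classification codes.} 93E20, 90C39, 90C15, 90C11

\section{Introduction}

Fix a complete probability space $(\Omega,\F,P)$ and a filtration $(\F_t)_{t=0}^T$ whose members contain the null sets. The subject of this paper is the control problem
\begin{equation}\label{oc}
\begin{aligned}
&\minimize\quad && E\left[\sum_{t=0}^{T-1}L_t(X_t,U^b_t,U^a_{t+1})+J(X_T)\right]\ \ovr\text{adapted }(X,U^b,U^a),\\
&\st && X_0=x_0,\quad X_{t+1}=F_t(X_t,U^b_t,U^a_{t+1})\quad t=0,\dots,T-1\ a.s.
\end{aligned}
\end{equation}
The state $X_t$ lies in $\reals^N$ and the controls lie in Euclidean spaces whose dimensions may depend on $t$. The costs $L_t$ and $J$ are $[0,\infty]$-valued normal integrands, measurable with respect to $\F_{t+1}$ and $\F_T$, respectively. The mapping $F_t$ is continuous in the state and the controls and $\F_{t+1}$-measurable in $\omega$. Convexity is not assumed, so the costs may encode integrality constraints, fixed charges or disjunctions.

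The ``decision-hazard-decision'' format \eqref{oc} is due to \cite{ccdmt}, where it was found to admit Bellman equations on the original state space $\reals^N$, with lower semianalytic cost-to-go functions. For convex costs and affine $F_t$, Pennanen and Perkki\"o \cite[Theorem~2]{pp25} proved that optimal controls exist and that the cost-to-go functions are normal integrands, hence lower semicontinuous (lsc). Their hypothesis is the {\em linearity condition}: the adapted directions of recession form a linear space. This condition also underlies the general convex theory of \cite{pp22,pp24}, which allows for certain costs that are unbounded from below.

Without convexity, existence is known under compactness of the level sets; see \cite{evs76} and, for mixed-integer models, \cite{rs01}. Compactness was relaxed in \cite[Theorem~7]{ppr} to the requirement that the adapted horizon directions form a linear space along which the expected cost is constant. The robust theorem of \cite{ns19} for discrete strategies requires that space to be $\{0\}$. These assumptions exclude two common situations. The first is a control that can be increased without bound at no cost but cannot be freely decreased, such as a slack or a disposal variable. The second is an integer control that can move without bound at no cost, in which case the cost is periodic rather than constant. In deterministic linear problems with rational data, neither situation is an obstacle, by Meyer's theorem \cite{mey74}. For stochastic linear models, results that exploit fixed matrices include \cite{wet74,ols76} on continuous decisions and \cite{sch95} on two-stage problems with complete integer recourse.

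This paper extends \cite[Theorem~2]{pp25} in three ways.
\begin{enumerate}
\item Convexity and linearity are replaced by a weaker condition, {\em retractiveness}. It is implied by the linearity condition, also in the presence of unbounded integer controls when the recession cones are rational polyhedra and finite in number.
\item When the system has fixed rational matrices and bounded noise, retractiveness holds for every cost that is eventually monotone in finitely many rational linear forms. No recession condition is needed, and some optimal control obeys a bound that is independent of the probability space.
\item When the costs are instead separable and convex in such forms, the Bellman equations have a normal solution under arbitrary noise. A feasible mixed-integer problem then has a solution if and only if its continuous relaxation does.
\end{enumerate}
The last two go beyond the linearity condition already for convex problems. Apart from Corollary~\ref{milp} on linear costs, we only treat lower bounded costs.

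Retractiveness is a nonanticipative version of the deterministic conditions in \cite{bbgt,aus97,bt07}, and our way of propagating directions through the Bellman recursion follows \cite{ppr}. The verification of the condition rests on a rounding map that respects the filtration as well as the conformal order of Graver \cite{gra75}. Its construction combines Fourier--Motzkin elimination with an extension argument of the kind used for Presburger arithmetic in \cite{fr79}. The exchange argument behind the third item comes from the proximity theorems of \cite{cgst,hs90}. For integer programs on finite scenario trees, Graver and proximity bounds that do not depend on the number of scenarios are known; see \cite{ah07,cepvw,kr22}. Our rounding map is a single Borel function of real arguments, so it applies on every filtered probability space.

Section~\ref{sec:dpoc} states the results for \eqref{oc}. Section~\ref{sec:gen} develops the dynamic programming theory in a format without states, and Section~\ref{sec:round} constructs the rounding map. The two are combined in Section~\ref{sec:proofs} to prove the results of Section~\ref{sec:dpoc}. Section~\ref{sec:ex} shows that the assumptions on the matrices and the noise cannot be omitted.

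\section{Bellman equations in nonconvex optimal control}\label{sec:dpoc}

Let $\G\subseteq\F$ be a $\sigma$-algebra containing the null sets. A function $f:\reals^n\times\Omega\to[0,\infty]$ is a {\em $\G$-normal integrand} if it is $\B(\reals^n)\otimes\G$-measurable and lsc in the first argument; see \cite[Corollary~14.34]{rw98}. Integrands that agree outside a null set of scenarios are identified. We will use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $S\in\B(\reals^n)\otimes\G$, the set of $\omega$ with a nonempty section $S(\omega)$ belongs to $\G$, and $S$ has a $\G$-measurable selection on it; see \cite[Theorems~III.22 and III.23]{cv77}. Consequently, if $f$ and $f'$ are $\B(\reals^n)\otimes\G$-measurable and $f(x)\le f'(x)$ a.s.\ for each $\G$-measurable $x$, then $f(\cdot,\omega)\le f'(\cdot,\omega)$ for almost every $\omega$.
\item\label{F2} If $f$ is $\G$-normal, so is the lsc hull of $x\mapsto\inf_uf(x,u,\omega)$; see \cite[Proposition~14.47]{rw98}.
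\item\label{F3} For each $\F$-normal $f$, there is a unique $\G$-normal integrand $E^\G f$ with $(E^\G f)(x)=E[f(x)|\G]$ a.s.\ for all $\G$-measurable $x$; see \cite[Theorem~2.13]{pp24}.
\end{enumerate}
We write $E_t=E^{\F_t}$ and denote by $\delta_S$ the function that equals $0$ on $S$ and $+\infty$ elsewhere. Every point counts as a minimizer of the constant $+\infty$.

A {\em normal solution} of the Bellman equations consists of $\F_t$-normal integrands $J_t$ and $\F_{t+1}$-normal integrands $\tilde Q_t$ such that, almost surely and for all arguments,
\begin{equation}\label{be}
\begin{split}
J_T&=J,\\
\tilde Q_t(X_t,U^b_t)&=\inf_{U^a_{t+1}}\{L_t(X_t,U^b_t,U^a_{t+1})+J_{t+1}(F_t(X_t,U^b_t,U^a_{t+1}))\},\\
J_t(X_t)&=\inf_{U^b_t}(E_t\tilde Q_t)(X_t,U^b_t).
\end{split}
\end{equation}
These are the equations of \cite{pp25}. All results of this section are proved in Section~\ref{sec:proofs}. The first is the nonconvex form of \cite[Theorem~1]{pp25}, and its proof is standard.

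\begin{theorem}[Optimality principle]\label{opoc}
Assume that \eqref{be} has a normal solution. For each $s=0,\dots,T$, the optimum value of \eqref{oc} is unchanged when the horizon $T$ is replaced by $s$ and $J$ by $J_s$. In particular, it equals $EJ_0(x_0)$. If it is finite, an adapted $(\bar X,\bar U^b,\bar U^a)$ satisfying the constraints of \eqref{oc} is optimal if and only if
\begin{align*}
\bar U^b_t&\in\argmin_{U^b}\,(E_t\tilde Q_t)(\bar X_t,U^b),\\
\bar U^a_{t+1}&\in\argmin_{U^a}\,\{L_t(\bar X_t,\bar U^b_t,U^a)+J_{t+1}(F_t(\bar X_t,\bar U^b_t,U^a))\}
\end{align*}
almost surely for $t=0,\dots,T-1$.
\end{theorem}

Our existence condition is easiest to state for a general filtration $(\G_i)_{i=0}^m$ and a $\G_m$-normal integrand $h(p,u,\omega)$ of a finite-dimensional parameter $p$ and decisions $u=(u_0,\dots,u_m)$. We write $u_{\le i}=(u_0,\dots,u_i)$ and define $u_{<i}$ and $u_{\ge i}$ similarly. Let $\N_i$ be the space of adapted processes $u$ with $u_{<i}=0$. A pair $(p,u)$ of random vectors is {\em $i$-adapted} if $(p,u_{\le j})$ is $\G_j$-measurable for every $j\ge i$. A vector $z$ is an {\em asymptotic direction} of $h(\cdot,\omega)$ if $z=0$ or if there are a bounded sequence $p^\nu$, vectors $u^\nu$ and scalars $\lambda^\nu\to\infty$ with
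\[
u^\nu/\lambda^\nu\to z\qquad\text{and}\qquad\sup_\nu h(p^\nu,u^\nu,\omega)<\infty.
\]

\begin{definition}\label{def:retr}
The integrand $h$ is {\em retractive} if the following holds for every $i$, every $D\in\G_i$ with $P(D)>0$, every $z\in\N_i$ and every sequence of $i$-adapted pairs $(p^\nu,u^\nu)$. If, almost surely on $D$,
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} $z$ is an asymptotic direction of $h$,
\item\label{R2} $\sup_\nu\{|p^\nu|+E[h(p^\nu,u^\nu)|\G_i]\}<\infty$,
\item\label{R3} $|u^\nu_i|\to\infty$ and $u^\nu_{\le i}/|u^\nu_i|\to z_{\le i}$,
\end{enumerate}
then there exist an index $\nu$ and a $y\in\N_i$ such that
\begin{equation}\label{eq:retr}
|u^\nu_i-y_i|<|u^\nu_i|\quad\text{and}\quad E[h(p^\nu,u^\nu-y)|\G_i]\le E[h(p^\nu,u^\nu)|\G_i]
\end{equation}
on a subset of $D$ of positive probability.
\end{definition}

In words, a decision that runs off to infinity along an adapted asymptotic direction can be pulled back at no cost by adjusting the present and future decisions. The condition is vacuous when zero is the only adapted process of asymptotic directions. This is so under the compactness assumption of \cite{evs76} and under the horizon condition of \cite[Lemma~5]{ppr}.

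For $t<T$, the {\em tail cost} of \eqref{oc} is
\[
H_t(p,u):=\sum_{s=t}^{T-1}L_s(X_s,U^b_s,U^a_{s+1})+J(X_T),
\]
where $u=(U^b_t,U^a_{t+1},U^b_{t+1},\dots,U^a_T)$ and the states are generated by $u$ from $X_t=p$. It is an integrand of the above kind for the filtration $(\F_t,\F_{t+1},\F_{t+1},\dots,\F_T)$.

\begin{theorem}[Existence of solutions]\label{existoc}
If $H_0,\dots,H_{T-1}$ are retractive, then \eqref{be} has a unique normal solution, the infima in \eqref{be} are attained and \eqref{oc} has a solution.
\end{theorem}

We turn to conditions that can be read off the data. Until Remark~\ref{rem:pp}, assume that
\[
F_t(X_t,U^b_t,U^a_{t+1})=A_{t+1}X_t+B^b_{t+1}U^b_t+B^a_{t+1}U^a_{t+1}+W_{t+1}
\]
and that a given, possibly empty, set of components of the controls is required to be integer. Thus $L_t$ is the sum of a normal integrand $L^0_t$ and the indicator of the integrality constraints.

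When $L^0_t$ and $J$ are proper and convex, let $\C(\omega)$ be the cone of control sequences $(z^b,z^a)$ such that
\[
(L^0_t)^\infty(\xi_t,z^b_t,z^a_{t+1},\omega)\le0\quad t=0,\dots,T-1,\qquad J^\infty(\xi_T,\omega)\le0.
\]
Here $\xi_0=0$, $\xi_{t+1}=A_{t+1}\xi_t+B^b_{t+1}z^b_t+B^a_{t+1}z^a_{t+1}$ and $f^\infty$ is the recession function of $f$. The {\em linearity condition} says that the set $\LL$ of adapted almost sure selections of $\C$ is a linear space.

We say that \eqref{oc} has {\em finitely many matrices} if
\[
L^0_t(w,\omega)=\ell_t(C_t(\omega)w,\omega),\qquad J(X,\omega)=\ell_T(C_T(\omega)X,\omega),
\]
where $w=(X_t,U^b_t,U^a_{t+1})$, and the matrices $A_t$, $B^b_t$, $B^a_t$ and $C_t$ take finitely many values. If there are integrality constraints, these values are also required to be rational. Here $\ell_t$ is a normal integrand, and both $\ell_t$ and $C_t$ are $\F_{\min\{t+1,T\}}$-measurable. The distributions of $W_t$ and $\ell_t$ need not be finitely supported.

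We call $\ell_t$ {\em eventually monotone} if there is a constant $M\ge0$ such that $\ell_t(\cdot,\omega)$ is, in each scalar argument separately, nonincreasing on $(-\infty,-M]$ and nondecreasing on $[M,\infty)$. An example is $\ell_t(r,\omega)=\psi((r-d(\omega))^+,\omega)$, where $d$ is bounded from below and $\psi$ is any componentwise nondecreasing normal integrand. This covers linear constraints and their disjunctions, cardinality constraints, piecewise linear and least squares penalties, and fixed charges.

\begin{theorem}[Sufficient conditions]\label{suff}
The tail costs are retractive, so the conclusions of Theorem~\ref{existoc} hold, in each of the following cases.
\begin{enumerate}[label=\rm(\alph*)]
\item $L^0_t$ and $J$ are proper and convex, the linearity condition holds and there are no integrality constraints.
\item $L^0_t$ and $J$ are proper and convex, the linearity condition holds and $\C$ takes finitely many values, each a rational polyhedral cone.
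\item The problem has finitely many matrices, the $\ell_t$ are eventually monotone and the $W_t$ are essentially bounded.
\end{enumerate}
In case {\rm(c)}, some optimal control is almost surely bounded by $K(1+|x_0|)$, where $K$ depends only on the possible values of the matrices, on $M$ and on a bound for $W$.
\end{theorem}

For separable convex costs, both the linearity condition and the boundedness of the noise can be dropped.

\begin{theorem}[Separable convex costs]\label{sep}
Assume that \eqref{oc} has finitely many matrices and that $\ell_t(r,\omega)=\sum_k\ell_{t,k}(r_k,\omega)$ for nonnegative convex normal integrands $\ell_{t,k}$ on $\reals\times\Omega$.
\begin{enumerate}[label=\rm(\roman*)]
\item The Bellman equations \eqref{be} have a unique normal solution.
\item Consider a second problem of this kind with the same matrices and the same $\ell_t$, but with initial state $x_0'$, noise $W'$ and possibly different integrality constraints. Assume that $|x_0-x_0'|+\max_t|W_t-W'_t|\le\rho$ a.s.\ for a constant $\rho$. If the first problem has an optimal control $\bar u$ of finite expected cost, then the second has an optimal control $\bar u'$ with $|\bar u'-\bar u|\le K$ a.s. Here $K$ depends only on $\rho$ and on the possible values of the matrices.
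\end{enumerate}
\end{theorem}

By (ii) with $\rho=0$, a mixed-integer problem of this kind with finite optimum value has a solution if and only if its continuous relaxation has one.

The following is the stochastic form of Meyer's theorem. Its costs may have either sign, and an expectation is taken to be $+\infty$ unless the positive part is integrable.

\begin{corollary}[Linear costs]\label{milp}
Consider the minimization of
\[
E\left[\sum_{t=0}^{T-1}c_t\cdot(X_t,U^b_t,U^a_{t+1})+c_T\cdot X_T\right]
\]
subject to the constraints of \eqref{oc}, the integrality constraints and the inequalities $C_t(X_t,U^b_t,U^a_{t+1})\le d_t$ and $C_TX_T\le d_T$, where $c_t$ and $d_t$ are $\F_T$-measurable. Assume that there are finitely many matrices, that $W_t,d_t\in L^\infty$ and that $c_t\in L^1$. If the optimum value is finite, it is attained by an essentially bounded control.
\end{corollary}

\begin{remark}\label{rem:pp}
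Case (a) of Theorem~\ref{suff} recovers \cite[Theorem~2]{pp25}. The free initial state of \cite{pp25} is obtained by prepending a stage, with no cost and no new information, whose control sets $X_0$. Integrable lower bounds can be subtracted from the costs. Completing the filtration changes adapted processes and normal integrands only on null sets. The solution of \eqref{be} is convex in this case, since partial minimization and, by \ref{F1}, conditional expectation preserve convexity.
\end{remark}

The Markovian reduction of \cite[Theorem~3]{pp25} persists in the general setting of \eqref{oc}. We say that a function of $(x,\omega)$ {\em is determined by} a random vector $\zeta$ if, almost surely, it equals $\hat f(\cdot,\zeta(\omega))$ for a Borel function $\hat f$.

\begin{theorem}[Dimensionality with respect to scenarios]\label{dimoc}
Let $(\theta_t,\eta_t)_{t=0}^T$ be adapted and assume that the $\F_t$-conditional law of $(\theta_{t+1},\eta_{t+1})$ is a measurable function of $\theta_t$. Assume that $L_t$ and $F_t$ are determined by $(\theta_t,\theta_{t+1},\eta_{t+1})$ and $J$ by $\theta_T$. Then, in a normal solution of \eqref{be}, $J_t$ is determined by $\theta_t$.
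\end{theorem}

\section{Dynamic programming in a general format}\label{sec:gen}

Let $(\G_i)_{i=0}^m$ and $h$ be as in Definition~\ref{def:retr}, without assuming retractiveness yet. This section studies, for a given vector $p$, the problem
\begin{equation}\label{P}
\minimize\quad Eh(p,u)\quad\ovr u\in\N_0
\end{equation}
and the recursion
\begin{equation}\label{bel}
h_m=h,\qquad g_i(p,u_{<i})=\inf_{u_i}h_i(p,u_{\le i}),\qquad h_{i-1}=E^{\G_{i-1}}g_i.
\end{equation}
A solution of \eqref{bel} is {\em normal} if $h_i$ and $g_i$ are $\G_i$-normal for $i=0,\dots,m$. By \ref{F3}, there is at most one. By \ref{F2}, the recursion can be continued as long as the functions $g_i$ are lsc.

If the recursion has been carried out down to $h_i$, successive conditioning gives
\begin{equation}\label{eq:cond}
E[h(p,u)|\G_i]\ge h_i(p,u_{\le i})\quad a.s.
\end{equation}
for every $i$-adapted $(p,u)$. Equality holds when $u_j$ minimizes $h_j(p,u_{<j},\cdot)$ for each $j>i$. If the corresponding infima are attained, \ref{F1} provides such an {\em optimal continuation} of any $\G_i$-measurable $(p,u_{\le i})$.

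\begin{theorem}[Optimality principle]\label{opl}
If \eqref{bel} has a normal solution, the optimum value of \eqref{P} equals $Eg_0(p)$ as well as $\inf_{u\in\N_0}Eh_i(p,u_{\le i})$ for every $i$. A process $u\in\N_0$ with $h_i(p,u_{\le i})=g_i(p,u_{<i})$ a.s.\ for all $i$ is optimal. The converse holds when the optimum value is finite.
\end{theorem}

\begin{proof}
For adapted $u$, we have $Eh_i(p,u_{\le i})\ge Eg_i(p,u_{<i})$, and the right side equals $Eh_{i-1}(p,u_{<i})$ when $i\ge1$. Given $u_{<i}$ and $\epsilon>0$, \ref{F1} yields a $\G_i$-measurable $u_i$ with $h_i(p,u_{\le i})\le g_i(p,u_{<i})+\epsilon$. This proves the claims on the optimum value. A process that turns all the inequalities into equalities is thus optimal, and every optimal process does so. When the expectations are finite, they coincide only if the random variables do.
\end{proof}

We say that an lsc function $f(p,w,v)$ with values in $[0,\infty]$ has the {\em growth property} if, for each $k$, there is a $K$ such that
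\[
|p|\le k,\ f(p,w,v)\le k\quad\Longrightarrow\quad\exists v':\ |v'|\le K(1+|w|),\ f(p,w,v')\le f(p,w,v).
\]
For $h_i$, this is understood with $w=u_{<i}$ and $v=u_i$.

Given a nonnegative function $f(p,u)$, let $f^{[k]}$ be the lsc hull of $(p,z)\mapsto\inf_{\lambda\ge k}f(p,\lambda z)$ and let $f^\natural:=\sup_{k\ge1}f^{[k]}$. Then $f^\natural(p,z)<\infty$ if and only if $f(p^\nu,u^\nu)$ is bounded along some sequences with $p^\nu\to p$, $\lambda^\nu\to\infty$ and $u^\nu/\lambda^\nu\to z$. In that case, $z$ is an asymptotic direction of $f$. If $f$ is a normal integrand, so are $f^{[k]}$ and $f^\natural$, by \ref{F2}.

\begin{lemma}\label{lem:growth}
If $f$ has the growth property, then $g(p,w):=\inf_vf(p,w,v)$ is lsc and the infimum is attained. If $g^\natural(p,z)<\infty$, then $f^\natural(p,z,d)<\infty$ for some $d$.
\end{lemma}

\begin{proof}
Let $(p^\nu,w^\nu)\to(p,w)$ and $g(p^\nu,w^\nu)\to\alpha<\infty$. The growth property gives a bounded sequence $v^\nu$ with $f(p^\nu,w^\nu,v^\nu)\le g(p^\nu,w^\nu)+1/\nu$. A cluster point $v$ satisfies $g(p,w)\le f(p,w,v)\le\alpha$. Thus $g$ is lsc, and constant sequences give the attainment.

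If $g^\natural(p,z)<\infty$, there are $p^\nu\to p$, $\lambda^\nu\to\infty$ and $w^\nu$ with $w^\nu/\lambda^\nu\to z$ and a $k$ with $|p^\nu|\le k$ and $g(p^\nu,w^\nu)<k$. We can then choose $v^\nu$ with $f(p^\nu,w^\nu,v^\nu)\le k$ and $|v^\nu|\le K(1+|w^\nu|)$. The sequence $v^\nu/\lambda^\nu$ is bounded, and any of its cluster points serves as $d$.
\end{proof}

The next lemma is an analogue of \cite[Lemma~6]{ppr}.

\begin{lemma}\label{lem:nat}
If $f$ is a normal integrand and $(p,z)$ is $\G$-measurable, then $f^\natural(p,z)<\infty$ almost surely on the set $\{(E^\G f)^\natural(p,z)<\infty\}$.
\end{lemma}

\begin{proof}
We have $f^{[k]}(p',z')\le f(p',\lambda z')$ for all $(p',z')$ and $\lambda\ge k$. By \ref{F3} and \ref{F1}, the same inequality holds between $E^\G f^{[k]}$ and $E^\G f$. Since $E^\G f^{[k]}$ is lsc, it follows that $E^\G f^{[k]}\le(E^\G f)^{[k]}$. By monotone convergence, $E[f^\natural(p,z)|\G]\le(E^\G f)^\natural(p,z)$, which implies the claim.
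\end{proof}

Retractiveness turns out to be exactly what the growth property requires.

\begin{theorem}[Existence of solutions]\label{existl}
The integrand $h$ is retractive if and only if \eqref{bel} has a normal solution in which every $h_i(\cdot,\omega)$ has the growth property for almost every $\omega$. In this case, the infima in \eqref{bel} are attained and \eqref{P} has a solution.
\end{theorem}

\begin{proof}
Let $h$ be retractive. We argue by backward induction on $i$. Assume that, for all $j>i$, the integrand $h_j$ is normal and has the growth property almost surely. By Lemma~\ref{lem:growth}, \ref{F2} and \ref{F3}, the infima defining $g_j$ for $j>i$ are attained and $h_i$ is a well-defined normal integrand. We need to show that $h_i$ has the growth property.

The function $f_\nu(p,w):=\min\{h_i(p,w,v)\mid|v|\le\nu(1+|w|)\}$ is lsc and hence $\G_i$-normal. The sets
\[
S_{k,\nu}(\omega):=\{(p,w,v)\mid|p|\le k,\ h_i(p,w,v,\omega)\le k,\ h_i(p,w,v,\omega)<f_\nu(p,w,\omega)\}
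\]
thus have measurable graphs. The growth property fails at $\omega$ if and only if there is an integer $k$ such that $S_{k,\nu}(\omega)\ne\emptyset$ for all $\nu$. Fix $k$ and suppose that $D:=\bigcap_\nu\{S_{k,\nu}\ne\emptyset\}\in\G_i$ has positive probability.

On $D$, choose $\G_i$-measurable selections $(p^\nu,u^\nu_{<i},u^\nu_i)$ of $S_{k,\nu}$. Replace $u^\nu_i$ by a measurably chosen point of least norm in the closed set
\[
\{v\mid h_i(p^\nu,u^\nu_{<i},v)\le h_i(p^\nu,u^\nu_{\le i})\}.
\]
The new triple still lies in $S_{k,\nu}$, so $|u^\nu_i|>\nu(1+|u^\nu_{<i}|)$. Moreover,
\begin{equation}\label{eq:min}
|v|<|u^\nu_i|\quad\Longrightarrow\quad h_i(p^\nu,u^\nu_{<i},v)>h_i(p^\nu,u^\nu_{\le i}).
\end{equation}
By \ref{F1}, the bounded sequence $(p^\nu,u^\nu_i/|u^\nu_i|)$ has a $\G_i$-measurable cluster point $(p,z_i)$. Taking, for $n=1,2,\dots$, the next term within distance $1/n$ of that point defines a $\G_i$-measurable subsequence. We pass to it and set $z_{<i}:=0$. Then \ref{R3} and \eqref{eq:min} hold on $D$, and $h_i^\natural(p,z_{\le i})<\infty$ on $D$.

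We now extend $z$ forward in time. Suppose that $i\le j<m$, that $z_{\le j}$ is $\G_j$-measurable and that $h_j^\natural(p,z_{\le j})<\infty$ a.s.\ on $D$. Lemma~\ref{lem:nat} gives $g_{j+1}^\natural(p,z_{\le j})<\infty$ a.s.\ on $D$. By Lemma~\ref{lem:growth} and \ref{F1}, there is a $\G_{j+1}$-measurable $z_{j+1}$ with $h^\natural_{j+1}(p,z_{\le j+1})<\infty$ a.s.\ on $D$. Setting $z=0$ outside $D$, we end up with a $z\in\N_i$ that satisfies \ref{R1}.

Set $(p^\nu,u^\nu_{\le i})=0$ outside $D$ and let $u^\nu$ be an optimal continuation. Then \eqref{eq:cond} holds with equality, which gives \ref{R2}. Retractiveness now provides $\nu$ and $y\in\N_i$ satisfying \eqref{eq:retr} on a nonnull subset of $D$. On that subset, \eqref{eq:cond} gives
\[
h_i(p^\nu,u^\nu_{<i},u^\nu_i-y_i)\le E[h(p^\nu,u^\nu-y)|\G_i]\le E[h(p^\nu,u^\nu)|\G_i]=h_i(p^\nu,u^\nu_{\le i}),
\]
which contradicts \eqref{eq:min}. This completes the induction. The last claim of the theorem follows from Lemma~\ref{lem:growth}, \ref{F1} and Theorem~\ref{opl}.

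Conversely, take a normal solution with the growth property and let \ref{R2} and \ref{R3} hold on $D$. For almost every $\omega\in D$, the values $h_i(p^\nu,u^\nu_{\le i})$ are bounded by \eqref{eq:cond}, and $(1+|u^\nu_{<i}|)/|u^\nu_i|\to0$. Hence \eqref{eq:min} fails for all large $\nu$. It therefore fails for one fixed $\nu$ on a nonnull subset of $D$. On that subset, select a $\G_i$-measurable $v$ violating \eqref{eq:min}, and let $v=u^\nu_i$ elsewhere. If $u'$ is an optimal continuation of $(p^\nu,u^\nu_{<i},v)$, then $y:=u^\nu-u'$ satisfies \eqref{eq:retr} on the subset, by \eqref{eq:cond}.
\end{proof}

\section{Nonanticipative rounding}\label{sec:round}

In this section, $\K$ is either $\integers$ or $\reals$. A {\em pattern} on $\reals^n$ is a triple $\pi=(\Lambda,M,q)$, where $\Lambda$ is a finite set of linear forms, $M\ge0$ and $q$ is a positive integer. When $\K=\integers$, the forms are required to be rational. Let $\sigma_M(r):=\operatorname{sign}(r)(|r|-M)^+$ and let $\co\{r,s\}$ be the closed interval with endpoints $r$ and $s$. We write $y\preceq_\pi x$ if
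\[
y\in q\K^n\qquad\text{and}\qquad a(y)\in\co\{0,\sigma_M(a(x))\}\quad\forall a\in\Lambda.
\]
Subtracting such a $y$ from $x$ leaves a form unchanged if its value is in $[-M,M]$. Any other value may move towards $[-M,M]$, but not past the nearer endpoint. We always have $0\preceq_\pi x$.

\begin{lemma}[Rounding]\label{lem:round}
Let $\pi$ be a pattern on $\reals^n\times\reals^l$, where $n\ge0$. There exist a pattern $\pi'$ on $\reals^n$, a constant $K$ and a Borel mapping $\phi:\reals^n\times\reals^n\times\reals^l\to\reals^l$ such that
\begin{enumerate}[label=\rm(\roman*)]
\item the $j$th coordinate of $\phi(x,y,u)$ depends only on $x$, $y$ and the first $j$ coordinates of $u$,
\item if $y\preceq_{\pi'}x$, $u\in\reals^l$ and $v=\phi(x,y,u)$, then
\[
(y,v)\preceq_\pi(x,u)\qquad\text{and}\qquad|u-v|\le K(1+|x-y|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let first $l=1$ and $\pi=(\Lambda,M,q)$. Enlarging $\Lambda$ or $M$ strengthens the relation $\preceq_\pi$, and $\sigma_M(cr)=c\,\sigma_{M/|c|}(r)$ for $c\ne0$. We may thus assume that the forms involving $u$ are $u-a_i(x)$, where $i$ runs through a nonempty finite set. Define $\pi'=(\Lambda',M',q')$ as follows. The set $\Lambda'$ consists of the forms in $\Lambda$ that do not involve $u$ and of all the differences $a_j-a_i$. We put $M':=2(M+q)$ and let $q'$ be a multiple of $q$ such that $a_i(q'\K^n)\subseteq q\K$ for all $i$.

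Let $y\preceq_{\pi'}x$ and $u\in\reals$. Put $r_i:=u-a_i(x)$ and let $s_i$ be the point of $q\K\cap\co\{0,\sigma_M(r_i)\}$ farthest from the origin. Then $|r_i-s_i|\le M+q$. Define
\[
e_i:=a_i(y)+s_i,\qquad I_i:=\co\{a_i(y),e_i\},\qquad I_*:=[\min_ie_i,\max_ie_i].
\]
The endpoints of all these intervals lie in $q\K$.

We claim that any two of the intervals meet. Clearly, $I_*$ meets each $I_i$, and $I_i$ meets $I_j$ if $a_i(y)=a_j(y)$. If $a_j(y)>a_i(y)$, the relation $y\preceq_{\pi'}x$ applied to the form $a_j-a_i$ gives
\[
a_j(y)-a_i(y)\le a_j(x)-a_i(x)-M'=r_i-r_j-2(M+q)\le s_i-s_j.
\]
Thus $e_j\le e_i$ while $a_j(y)>a_i(y)$, so neither of $I_i$ and $I_j$ lies strictly to the right of the other. This proves the claim.

It follows that the largest of the left endpoints,
\[
v:=\max\left\{\min_ie_i,\ \max_i\min\{a_i(y),e_i\}\right\}\in q\K,
\]
belongs to all the intervals. This formula defines a Borel function $\phi(x,y,u)$ on the whole space. The inclusion $v\in I_i$ gives $v-a_i(y)\in\co\{0,\sigma_M(u-a_i(x))\}$. The forms that do not involve $u$ are covered by $\pi'$, since $M'\ge M$. Hence $(y,v)\preceq_\pi(x,u)$. Since $v\in I_*$ and $u-e_i=r_i-s_i+a_i(x-y)$, we also get
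\[
|u-v|\le M+q+\max_i|a_i(x-y)|.
\]

For $l>1$, apply the above to the last coordinate, which gives a pattern on $\reals^n\times\reals^{l-1}$. Apply the induction hypothesis to that pattern and compose the two mappings. The composition satisfies (i), and the two estimates combine into the one in (ii).
\end{proof}

When $n=0$, we write $\phi(u)$ for $\phi(x,y,u)$. If the coordinates of the decisions are listed in chronological order, property (i) ensures that $\phi$ maps adapted processes to adapted processes.

We say that $f:\reals^n\to[0,\infty]$ has the {\em exchange property} for a pattern $\pi$ if
\begin{equation}\label{eq:exch}
f(x+y)+f(x'-y)\le f(x)+f(x')\qquad\text{whenever }y\preceq_\pi x'-x.
\end{equation}
The class of lsc functions with an exchange property is closed under partial minimization, with no recession condition.

\begin{lemma}\label{lem:exch}
Let $f:\reals^n\times\reals^l\to[0,\infty]$ be lsc with the exchange property for $\pi$. Then $g(x):=\inf_uf(x,u)$ is lsc and has the exchange property for the pattern $\pi'$ of Lemma~\ref{lem:round}.
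\end{lemma}

\begin{proof}
Let $y\preceq_{\pi'}x'-x$. For any $u$ and $u'$, the vector $v:=\phi(x'-x,y,u'-u)$ satisfies $(y,v)\preceq_\pi(x'-x,u'-u)$, so
\begin{equation}\label{eq:exch2}
g(x+y)+f(x'-y,u'-v)\le f(x,u)+f(x',u').
\end{equation}
Bounding the second term from below by $g(x'-y)$ and minimizing over $u$ and $u'$ gives the exchange property of $g$.

To prove lower semicontinuity, we may assume that $g(\bar x)<\infty$ for some $\bar x$. Given $\epsilon>0$, choose $\bar u$ with $f(\bar x,\bar u)\le g(\bar x)+\epsilon$. For any $(x',u')$, inequality \eqref{eq:exch2} with $(x,u)=(\bar x,\bar u)$ and $y=0$ gives
\[
f(x',u'-v)\le f(x',u')+\epsilon,
\]
while $|u'-v-\bar u|\le K(1+|x'-\bar x|)$ by Lemma~\ref{lem:round}. The lsc function
\[
g_\epsilon(x'):=\min\{f(x',u)\mid|u-\bar u|\le K(1+|x'-\bar x|)\}
\]
thus satisfies $g\le g_\epsilon\le g+\epsilon$. Hence $g=\sup_{\epsilon>0}(g_\epsilon-\epsilon)$ is lsc.
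\end{proof}

\begin{theorem}[Existence of normal solutions]\label{existe}
If there is a pattern for which $(p,u)\mapsto h(p,u,\omega)$ has the exchange property for almost every $\omega$, then \eqref{bel} has a normal solution.
\end{theorem}

\begin{proof}
Assume that $h_i$ is normal and almost surely has the exchange property for a deterministic pattern. By Lemma~\ref{lem:exch} and \ref{F2}, the same is true of $g_i$, with a pattern $\pi'$. If $i\ge1$, taking conditional expectations shows that $h_{i-1}$ satisfies \eqref{eq:exch} for $\pi'$ almost surely at every $\G_{i-1}$-measurable $(x,x',y)$. The relation $\preceq_{\pi'}$ is Borel, so by \ref{F1}, $h_{i-1}$ has the exchange property almost surely. The claim follows by backward induction.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:dpoc}}\label{sec:proofs}

We first relate \eqref{be} to the recursion \eqref{bel} for $H_t$. Regard $X_s$ and $R_s:=\sum_{r=t}^{s-1}L_r(X_r,U^b_r,U^a_{r+1})$ as functions of $p=X_t$ and of the controls preceding $U^b_s$. Both are $\F_s$-measurable whenever their arguments are. Thus, by \ref{F3},
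\[
E_s[R_s+f(X_s,U^b_s)]=R_s+(E_sf)(X_s,U^b_s)
\]
as integrands, for every normal integrand $f$. Suppose that \eqref{be} has been solved by normal integrands for the stages from $s\ge t$ on. Backward induction then shows that the recursion \eqref{bel} for $H_t$ reads
\begin{equation}\label{eq:subst}
\begin{aligned}
h_i&=R_{s+1}+J_{s+1}(X_{s+1}),& g_i&=R_s+\tilde Q_s(X_s,U^b_s)&&\text{when }u_i=U^a_{s+1},\\
h_i&=R_s+(E_s\tilde Q_s)(X_s,U^b_s),& g_i&=R_s+J_s(X_s)&&\text{when }u_i=U^b_s.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:red}
If the recursion \eqref{bel} has a normal solution for each of $H_0,\dots,H_{T-1}$, then \eqref{be} has a unique normal solution. If the infima in those recursions are attained, so are the infima in \eqref{be}.
\end{lemma}

\begin{proof}
Assume that \eqref{be} has been solved from stage $t+1$ on and consider the recursion for $H_t$. We have $h_1=L_t+J_{t+1}\circ F_t$. For $t=T-1$ this is the definition of $H_t$, and otherwise it follows from \eqref{eq:subst} with $s=t+1$, since $\G_1=\G_2$. Hence $\tilde Q_t:=g_1$ and $J_t:=g_0$ solve \eqref{be} at stage $t$. Uniqueness follows from \ref{F3}.
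\end{proof}

\begin{proof}[Proof of Theorem~\ref{opoc}]
Apply Theorem~\ref{opl} to $H_0$ with $p=x_0$ and use \eqref{eq:subst}. Along a control of finite expected cost, the terms $R_s$ are almost surely finite, so they cancel from the optimality conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{existoc}]
Combine Theorem~\ref{existl} with Lemma~\ref{lem:red}. Problem \eqref{oc} is \eqref{P} for $h=H_0$ and $p=x_0$.
\end{proof}

In the next three proofs, $\K=\integers$ if a problem under consideration has integrality constraints and $\K=\reals$ otherwise. We denote by $Z$ the set of control sequences satisfying the integrality constraints. It is invariant under translation by vectors with coordinates in $\K$. When there are finitely many matrices, substituting out the states gives
\begin{equation}\label{eq:forms}
H_t(p,u)=\ell\big(a_1(p,u)+b_1,\dots,a_r(p,u)+b_r\big)+\delta_Z(u).
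\end{equation}
Here $\ell$ is the sum of $\ell_t,\dots,\ell_T$, each acting on its own block of arguments. The random linear forms $a_k$ take values in a finite set $\Lambda$, which is rational if $\K=\integers$. The $b_k$ are linear combinations of the components of $W$ with bounded coefficients.

\begin{proof}[Proof of Theorem~\ref{suff}]
Let $h=H_t$ and let $i$, $D$, $z$ and $(p^\nu,u^\nu)$ satisfy \ref{R1}--\ref{R3}. We may assume that $z=0$ outside $D$. Note that $|z_i|=1$ on $D$.

(a) and (b). Extend control sequences of $H_t$ by zero to the stages before $t$. At a scenario where $z$ is a nonzero asymptotic direction, take sequences as in the definition of that notion. The corresponding states divided by $\lambda^\nu$ converge to the states $\xi_s$ generated by $z$, and each cost term stays bounded. By \cite[Theorems~8.2 and 8.7]{roc70}, a proper lsc convex function $f$ satisfies $f^\infty(w)\le0$ if $f(w^\nu)$ is bounded and $w^\nu/\lambda^\nu\to w$. Hence $z\in\LL$.

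We next find a $y\in\LL\cap\N_i$ with coordinates in $\K$ and $y_i\cdot z_i\ge1$ on $D$. In case (a), take $y=z$. In case (b), describe each value of $\C$ by finitely many rational inequalities $a(\cdot)\le0$, and let $\Lambda$ consist of the restrictions of these forms to the coordinates $u_{\ge i}$. Apply Lemma~\ref{lem:round} with $n=0$ to the pattern $(\Lambda,0,1)$ and set
\[
y_{<i}:=0,\qquad y_{\ge i}:=\phi((K+1)z_{\ge i}).
\]
Then $y\in\N_i$ has coordinates in $\K$, and $a(z)\le0$ implies $a(y)\le0$ for each defining form $a$. Thus $y\in\LL$. Since $|(K+1)z_i-y_i|\le K$, we have $y_i\cdot z_i\ge1$ on $D$.

By the linearity condition, $-y\in\LL$, so subtracting $y$ from a control increases none of the convex cost terms. It also preserves $Z$. Hence $h(p^\nu,u^\nu-y)\le h(p^\nu,u^\nu)$ almost surely. On $D$, we have $u^\nu_i\cdot y_i\to\infty$ by \ref{R3}, so
\[
|u^\nu_i-y_i|^2=|u^\nu_i|^2-2u^\nu_i\cdot y_i+|y_i|^2<|u^\nu_i|^2
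\]
for all large $\nu$. For some fixed $\nu$, \eqref{eq:retr} thus holds on a nonnull subset of $D$.

(c). Let $M_1$ be a bound for the $|b_k|$ in \eqref{eq:forms} and let $\pi:=(\Lambda,M+M_1,1)$. Assume that $(0,y)\preceq_\pi(p,u)$. When $u$ is replaced by $u-y$, each argument of $\ell$ stays put, decreases within $[M,\infty)$ or increases within $(-\infty,-M]$. Changing one argument at a time, we get
\begin{equation}\label{eq:mono}
h(p,u-y)\le h(p,u).
\end{equation}
Apply Lemma~\ref{lem:round} with $x=(p,u_{<i})$ and define $y^\nu\in\N_i$ by $y^\nu_{\ge i}:=\phi((p^\nu,u^\nu_{<i}),0,u^\nu_{\ge i})$. Then \eqref{eq:mono} holds for $(p^\nu,u^\nu,y^\nu)$ and
\[
|u^\nu_i-y^\nu_i|\le K(1+|p^\nu|+|u^\nu_{<i}|).
\]
By \ref{R2} and \ref{R3}, the right side is eventually smaller than $|u^\nu_i|$ on $D$. This gives \eqref{eq:retr}.

Finally, take $t=i=0$ and let $u$ be an optimal control, which exists by Theorem~\ref{existoc}. By \eqref{eq:mono}, the adapted control $u-\phi(x_0,0,u)$ is optimal as well, and it is bounded by $K(1+|x_0|)$.
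\end{proof}

\begin{proof}[Proof of Theorem~\ref{sep}]
A convex function $f:\reals\to[0,\infty]$ satisfies
\begin{equation}\label{eq:conv}
f(r+s)+f(r'-s)\le f(r)+f(r')\qquad\forall s\in\co\{0,r'-r\},
\end{equation}
since $r+s$ and $r'-s$ are convex combinations of $r$ and $r'$ with interchanged weights. By \eqref{eq:forms}, each $H_t$ thus has the exchange property for $(\Lambda,0,1)$. Claim (i) follows from Theorem~\ref{existe} and Lemma~\ref{lem:red}.

For (ii), absorb the initial states in the offsets and write the total costs of the two problems as
\[
H(u)=\sum_kf_k(a_k(u)+b_k)+\delta_Z(u),\qquad H'(u)=\sum_kf_k(a_k(u)+b'_k)+\delta_{Z'}(u),
\]
where the $f_k$ are convex normal integrands and the $a_k$ take values in a finite set $\Lambda$. We have $|b_k-b_k'|\le M$ for a constant $M$ determined by $\rho$ and the matrices. Let $\phi$ and $K$ be given by Lemma~\ref{lem:round} for $n=0$ and the pattern $(\Lambda,M,1)$.

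For an adapted $u$, the process $y:=\phi(u-\bar u)$ is adapted, has coordinates in $\K$ and satisfies $|u-y-\bar u|\le K$. Moreover,
\[
a_k(y)\in\co\{0,\sigma_M(a_k(u-\bar u))\}\subseteq\co\{0,\,a_k(u-\bar u)+b_k'-b_k\}.
\]
By \eqref{eq:conv},
\[
H(\bar u+y)+H'(u-y)\le H(\bar u)+H'(u).
\]
Since $EH(\bar u)$ is finite and no larger than $EH(\bar u+y)$, we get $EH'(u-y)\le EH'(u)$. The optimum value of the second problem is therefore unchanged by the constraint $|u-\bar u|\le K$. With this constraint added, the integrand has no nonzero asymptotic directions, so Theorem~\ref{existl} gives a solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{milp}]
After substituting out the states and dropping a constant, the problem is to minimize $E[c\cdot u]$ over adapted $u$ with $u\in Z$ and $a_k(u)\le\beta_k$ for all $k$. Here $c\in L^1$, the $a_k$ take values in a finite set $\Lambda$ and $|\beta_k|\le M$ for a constant $M$. Let $\phi$ and $K$ be given by Lemma~\ref{lem:round} for $n=0$ and the pattern $(\Lambda,M,1)$.

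Let $u$ be feasible with $E[c\cdot u]<\infty$ and put $y:=\phi(u)$. Since $a_k(u)\le M$, we have $a_k(y)\le0$. If $a_k(y)<0$, then $a_k(u-y)\le-M\le\beta_k$. Hence $u-y+jy$ is feasible for $j=0,1,2,\dots$. The optimum value being finite, $c\cdot u$ is integrable. So is $c\cdot y$, because $|u-y|\le K$. Letting $j\to\infty$ and using the finiteness again gives $E[c\cdot y]\ge0$, so $u-y$ is at least as good as $u$.

We may therefore add the constraint $|u|\le K$. The sum of $c\cdot u+K|c|$ and the indicator of all the constraints is then a nonnegative normal integrand with no nonzero asymptotic directions, and Theorem~\ref{existl} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dimoc}]
A normal integrand is determined by $\zeta$ if and only if it is normal for the $\sigma$-algebra generated by $\zeta$ and the null sets. By \ref{F2}, this property passes to partial infima that are lsc. Thus, if $J_{t+1}$ is determined by $\theta_{t+1}$, then $\tilde Q_t=\hat Q(\cdot,\zeta)$ for $\zeta=(\theta_t,\theta_{t+1},\eta_{t+1})$ and a nonnegative Borel function $\hat Q$. The $\F_t$-conditional law of $\zeta$ has the form $\kappa(\theta_t,\cdot)$, so disintegration and \ref{F1} give $E_t\tilde Q_t=\int\hat Q(\cdot,s)\kappa(\theta_t,ds)$. Hence $E_t\tilde Q_t$, and then $J_t$, is determined by $\theta_t$.
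\end{proof}

\section{Counterexamples}\label{sec:ex}

In the following examples, $T=1$, $J=0$ and $\F_0$ is trivial. The symbol $\kappa$ denotes an $\F_1$-measurable random variable with $P(\kappa=k)=2^{-k}$ for $k=1,2,\dots$.

\begin{example}[Unbounded noise]
Let $L_0=(\xi-U^b_0)^+$ with $\F_1$-measurable $\xi$. The directions of recession form a half-line, so the linearity condition fails. If $\xi$ is bounded, Theorem~\ref{suff}(c) applies. If $\xi$ is exponentially distributed, the optimum value $0$ is not attained. Boundedness is thus needed in Theorem~\ref{suff}(c), and attainment cannot be added to Theorem~\ref{sep}(i).
\end{example}

\begin{example}[Infinitely many rational matrices]
Let $U^b_0$ and $U^a_1$ be integer and
\[
L^0_0=|2^{-\kappa}(3U^b_0-1)-U^a_1|.
\]
The data are rational and bounded, the linearity condition holds and the continuous relaxation has a solution. For each $k$, there is an integer $U^b_0$ such that $2^k$ divides $3U^b_0-1$. With the best $U^a_1$, its cost is zero on $\{\kappa\le k\}$ and at most $1/2$ elsewhere. The optimum value is thus $0$. Attaining it would require $3U^b_0-1$ to be divisible by every power of two, which is impossible. The finiteness assumptions in Theorem~\ref{suff}(b), (c) and Theorem~\ref{sep}(ii) are therefore needed.
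\end{example}

\begin{example}[Loss of lower semicontinuity]
Let $L_0$ be the indicator of the linear constraint $X_0+\kappa^{-2}U^b_0\ge\kappa^{-1}$, with a continuous control. A feasible $U^b_0$ exists if and only if $\sup_k(k-k^2X_0)<\infty$, that is, if $X_0>0$. Hence $J_0=\delta_{(0,\infty)}$, which is not lsc. Finitely many matrices are thus needed in Theorem~\ref{sep}(i), even for convex problems with bounded data.
\end{example}

\begin{example}[Irrational matrices]
The classical deterministic obstruction remains. If $U^b_0=(j,k)\in\integers^2$ and $L^0_0=|\sqrt2\,j-k-1/2|$, the optimum value $0$ is not attained. Rationality therefore cannot be dropped when there are integrality constraints.
\end{example}

\end{document}
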